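# Density-Robust Spherical Coordinates Exist Exactly When the Class Has an Equivariant Representative

Claude

*Autonomous unpublished manuscript*

## Abstract

Topological coordinates turn a degree-$k$ cohomology class of a point cloud into a map to the sphere $S^k$. For $k=2$, subsampling and alignment make these coordinates empirically robust to uneven sampling, but this construction has lacked a guarantee, and higher degrees have remained open. We determine when density-robust coordinates exist, in every degree, for noise-free samples of a closed Riemannian manifold and algorithms that see only distances and the chosen class. The criterion is that the class be represented by a map to $S^k$ that is equivariant for the isometries preserving it. When it holds, one universal (though inefficient) procedure converges to a density-independent limit. When it fails, every algorithm has error greater than $1/3$ at every sample size, even under uniform sampling. This happens on every torus of revolution, on some surface of each positive genus, and on an explicit algebraic $5$-sphere. Coordinates converging to a homeomorphism for every metric on $S^k$ exist if and only if $k\le3$. We also prove that a weighted, spectral form of subsampling and alignment has a density-independent limit with subsamples of fixed size, provided the underlying procedure is accurate to within an explicit constant. On the round $2$-sphere, near-minimizers of the usual harmonic energy meet this condition on large enough subsamples, and the limit is exactly the ground truth.

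## 1 Introduction

Data with nontrivial topology are often best described by coordinates in a circle or a sphere. Persistent cohomology supplies such coordinates: degree-one classes give maps to $S^1$ [6], and degree-two classes give maps to $S^2$ [26] or to complex projective space [23]. Maps into general Eilenberg–MacLane spaces have also been constructed [29]. A cohomology class constrains a map only up to deformation, so each method must choose one map among many. For the result to describe the underlying space, this choice should not depend on where the data happened to be sampled.

In degree one, the dependence on sampling can be removed by weighting [22] or by subsampling [1], and Lee and Maggs [16] have proved that a kernel-weighted harmonic smoothing is consistent. In degree two, Nordwald, García-Redondo and Monod [21] compute spherical coordinates on nearly uniform subsamples of fixed size, align them, and average. Their experiments on the round sphere are successful. They ask whether the construction admits a guarantee, and they raise the question of density-robust coordinates in higher degrees.

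In this paper, we show that both questions are governed by symmetry. Alignment assumes that independent runs agree up to an orthogonal transformation. An isometry of the underlying manifold carries one run to another equally likely run, so any limiting coordinate must be equivariant. In degree one this costs nothing, because a harmonic circle-valued map is unique up to rotation in its class. In higher degrees it is a real restriction. The main difficulties are to show that even rough agreement forces exact equivariance, and that equivariance suffices for an algorithm that does not know the manifold.

**Contributions.** Our contributions are threefold, and all concern noise-free samples of closed Riemannian manifolds.

First, we prove a dichotomy in every degree (Theorem 3.1). If the class has an equivariant representative, a single procedure, the same for all manifolds, converges to such a representative for every density bounded below. Otherwise, no algorithm based on distances and the class comes within $1/3$ of any representative.

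Second, we give a guarantee for subsampling and alignment, with a weighted loss and a spectral relaxation (Theorem 4.1). If the underlying procedure is accurate to within an explicit constant, the consensus converges at a quantified rate to a density-independent limit, while the subsample size stays fixed. We verify the hypothesis for near-minimizers of the harmonic energy of [26] on the round sphere, where the recovery is then exact (Theorem 4.2).

Third, we apply the criterion (Theorems 5.1 and 5.2). The sphere is the only closed oriented surface whose fundamental class has density-robust coordinates for every metric. Parameterizations of arbitrary Riemannian $k$-spheres by homeomorphisms can be recovered for $k\le3$ and for no larger $k$.

**Outline.** Section 2 recalls the existing constructions and defines the class of algorithms. Section 3 proves the dichotomy. Section 4 analyzes subsampling and alignment. Section 5 treats surfaces and spheres, and Section 6 discusses limitations.

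## 2 Background

Throughout, $\mathcal M$ is a closed connected smooth Riemannian manifold of dimension $d$, with geodesic distance $\operatorname{dist}$ and normalized volume $\mu$. Densities are taken with respect to $\mu$. We fix $k\ge1$, put $r=k+1$, and fix a nonzero class $\alpha\in H^k(\mathcal M;\mathbb Z)$.

### 2.1 Spherical Topological Coordinates

Let $\iota$ generate $H^k(S^k;\mathbb Z)$. A *representative* of $\alpha$ is a continuous map $f:\mathcal M\to S^k$ with $f^*\iota=\pm\alpha$. Representatives are surjective, since $\alpha\ne0$.

For $Y=(y_1,\dots,y_m)\in\mathcal M^m$, the Vietoris–Rips complex $\mathrm{VR}_\varepsilon(Y)$ has a simplex for each set of indices whose points have diameter at most $\varepsilon$. If $\varepsilon$ is below the convexity radius, there is a map $c:\mathrm{VR}_\varepsilon(Y)\to\mathcal M$ sending each simplex into the convex hull of its points. It is unique up to homotopy, and we put $\alpha_Y=c^*\alpha$. For larger $\varepsilon$ we put $\alpha_Y=0$. In practice this class is selected from the barcode; here we regard it as given.

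**The baseline.** Let $k=2$. A map $\theta$ from the $3$-skeleton of $\mathrm{VR}_\varepsilon(Y)$ to $S^2$ is *admissible* if it is piecewise smooth on the $2$-skeleton, sends edges to minimizing geodesics, and satisfies $\theta^*\iota=\alpha_Y$ and $\sum_i\theta(y_i)=0$. Let $A_\theta$ be the cocycle that assigns to a triangle the signed area of its image. Schonsheck and Schonsheck [26] minimize the harmonic energy
$$E_H(\theta)=\tfrac12\sum_{\text{triangles}}A_\theta^2 .$$
They also fix a homotopy class on the $3$-skeleton. This does not restrict the map on the $2$-skeleton, by Hopf's classification theorem and homotopy extension.

By a *baseline* we mean any Borel rule that uses the distances and $\alpha_Y$ to return an admissible map with energy within $m^2$ of the infimum, whenever an admissible map exists. As in [21], the map is extended to $x\in\mathcal M$ by normalizing
$$\sum_i e^{-\operatorname{dist}(x,y_i)^2/2\sigma^2}\,\theta(y_i).$$
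The output is $0$ if it is otherwise undefined. We do not assume that minimizers are unique.

### 2.2 Procedures and Symmetries

**Definition 2.1 (Procedure).** A *procedure of size $m$* consists of a scale $\varepsilon$ and a Borel rule. From the distances $\operatorname{dist}(y_i,y_j)$, the class $\alpha_Y$, a random seed in $[0,1]$ and the distances $\operatorname{dist}(x,y_i)$, the rule returns a point $\Phi(x)$ of the closed unit ball of $\mathbb R^r$.

No restriction is placed on running time. The entire pipeline of [21], including density estimation, subsampling, alignment and extension, is a procedure whose size is that of the data set.

Give $\Omega=\mathcal M^m\times[0,1]$ the product of $\mu^m$ and Lebesgue measure, and write $\Phi_\omega$ for the output at $\omega\in\Omega$. The *error* of $\Phi$ relative to a representative $f$ is
$$\operatorname{err}(\Phi,f)=\inf_{R}\ \sup_{x\in\mathcal M}\ \bigl(\mathbb E\,|\Phi_\omega(x)-R_\omega f(x)|^2\bigr)^{1/2},$$
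where $R$ ranges over measurable maps $\Omega\to O(r)$. Thus the sampling is uniform, and each run may be aligned with $f$ separately.

Let $G$ be the compact Lie group of isometries $\gamma$ with $\gamma^*\alpha=\alpha$. It acts on $\Omega$, preserving the measure, and every procedure satisfies
$$\Phi_{\gamma\omega}(\gamma x)=\Phi_\omega(x).\tag{2.1}$$

**Definition 2.2 (Equivariance).** A map $f:\mathcal M\to S^k$ is *equivariant* if for each $\gamma\in G$ there is $\pi(\gamma)\in O(r)$ with $f\circ\gamma=\pi(\gamma)f$.

For a representative, surjectivity makes $\pi$ unique and a continuous homomorphism.

### 2.3 Subsampling and Alignment

Let $x_1,\dots,x_n$ be independent samples from a density $\rho$, and let $\hat\rho$ be a density estimate. Put $p_j\propto1/\hat\rho(x_j)$, with $\sum_jp_j=1$. Draw $B$ subsamples, each consisting of $m$ independent draws with probabilities $p_j$. This is rejection sampling run until $m$ points are accepted. A procedure of size $m$ then gives maps $\Phi_1,\dots,\Phi_B$.

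The Euclidean Procrustes problem with weights $p_j$ amounts to maximizing
$$\sum_jp_j|\widehat\Psi(x_j)|^2,\qquad \widehat\Psi=\frac1B\sum_bR_b\Phi_b,$$
over $R_1,\dots,R_B\in O(r)$. We use its spectral relaxation (see [17]), which requires only $B^{-1}\sum_bR_bR_b^\top=I$. Let $Z$ be the $n\times rB$ matrix with rows $\sqrt{p_j/B}\,(\Phi_1(x_j),\dots,\Phi_B(x_j))$. The relaxation is solved by the matrix $W$ of the top $r$ right singular vectors of $Z$, and the rows of $ZW$ are $\sqrt{p_j}\,\widehat\Psi(x_j)$. The *consensus* is $\widehat\Theta=\widehat\Psi/|\widehat\Psi|$, defined arbitrarily where $\widehat\Psi=0$.

Apart from fixing the subsample size exactly, this differs from [21] in two ways. The loss is weighted, so that the alignment does not reintroduce the density. The spectral relaxation replaces the alignment over rotations and its geodesic refinement.

We measure the quality of the weights by
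$$\eta_n=\max_j|n\rho(x_j)p_j-1|.$$
Suppose $\hat\rho$ counts the points in a ball of radius $t_n$, as in [1, 21], and $\rho$ is continuous and positive. Bernstein's inequality and a union bound give $\eta_n\to0$ in probability when $t_n\to0$ and $nt_n^d/\log n\to\infty$. If $\rho$ is Lipschitz, they give $\eta_n=O_P\bigl(t_n+(\log n/nt_n^d)^{1/2}\bigr)$.

## 3 Existence of Density-Robust Spherical Coordinates

This section proves our main result.

**Theorem 3.1 (Existence dichotomy).** *For each $k\ge1$ there are procedures $\Phi^m$ of size $m$, not depending on $\mathcal M$ or $\alpha$, such that the following hold for every $(\mathcal M,\alpha)$.*

1. *If $\alpha$ has an equivariant representative, then it has one, $\theta$, such that for independent samples from any density bounded below,*
$$\min_{R\in O(r)}\ \sup_{x\in\mathcal M}|\Phi^m(x)-R\theta(x)|\longrightarrow0\quad\text{almost surely}.$$
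*In particular, $\operatorname{err}(\Phi^m,\theta)\to0$.*
2. *If $\alpha$ has no equivariant representative, then $\operatorname{err}(\Phi,f)>1/3$ for every procedure $\Phi$, of any size, and every representative $f$.*

*There is a second sequence of procedures for which (1) holds with both representatives required to be homeomorphisms.*

### 3.1 The Obstruction

The idea that a symmetric input constrains a canonical output is familiar; see [8] for related impossibility results in machine learning. To make it quantitative, we regard all runs of a procedure together as one map into a Hilbert space.

Let $\mathcal H=L^2(\Omega;\mathbb R^r)$, with the strongly continuous orthogonal representation $(U_\gamma v)(\omega)=v(\gamma^{-1}\omega)$ of $G$. Define $F:\mathcal M\to\mathcal H$ by $F(x)(\omega)=\Phi_\omega(x)$. By (2.1),
$$F(\gamma x)=U_\gamma F(x).\tag{3.1}$$
An alignment $R$ defines a linear isometry $V:\mathbb R^r\to\mathcal H$ by $(Ve)(\omega)=R_\omega e$. Hence, if $\operatorname{err}(\Phi,f)<\tau$, we can choose $V$ with
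$$\sup_x\|F(x)-Vf(x)\|<\tau.\tag{3.2}$$
Write $P=VV^*$ for the projection onto the range of $V$.

The next proof adapts the dilation and averaging argument for the stability of approximate representations [13, 12, 4].

**Proposition 3.2.** *Let $f$ be a representative of $\alpha$.*

1. *If some procedure has $\operatorname{err}(\Phi,f)<0.34$, then $\alpha$ has an equivariant representative.*
2. *If there are procedures with arbitrarily small error relative to $f$, then $f$ itself is equivariant.*

*Proof.* By (3.1) and (3.2),
$$\|U_\gamma Vf(x)-Vf(\gamma x)\|\le2\tau\qquad\text{for all }\gamma,x.\tag{3.3}$$
For (2), the matrix $L=V^*U_\gamma V$ has norm at most $1$ and satisfies $|Lf-f\circ\gamma|\le2\tau$. As $\tau\to0$, a limit of these matrices satisfies $Lf=f\circ\gamma$. Since $f$ is surjective, this limit preserves the unit sphere and is orthogonal.

For (1), take $\tau=0.34$ and $a=4\tau^2=0.4624$. Replace $F$ by its average over geodesic balls of a small fixed radius. This makes $F$ continuous and preserves (3.1) and (3.2).

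Every unit vector of $\mathbb R^r$ is a value of $f$, so (3.3) gives $\|(I-P)U_\gamma P\|\le2\tau$ for every $\gamma$. Taking adjoints gives $\|PU_\gamma(I-P)\|\le2\tau$. Average over Haar measure:
$$\bar P=\int_GU_\gamma PU_\gamma^{-1}\,d\gamma .$$
This operator is compact, commutes with $G$, and satisfies $0\le\bar P\le I$. For unit vectors $v$, we have $\langle\bar Pv,v\rangle\ge1-a$ on the range of $P$ and $\langle\bar Pv,v\rangle\le a$ on its kernel. By the min–max principle, $r$ eigenvalues of $\bar P$ are at least $1-a$, and the others are at most $a$. Since $a<1/2$, the spectral projection $Q$ for the top $r$ eigenvalues commutes with $G$.

For a unit vector $v$ in the range of $P$, we have $1-a\le\|Qv\|^2+a(1-\|Qv\|^2)$. Therefore
$$\|Qv\|^2\ge\frac{1-2a}{1-a}>0.139>\tau^2 .$$
So $QV$ is an isomorphism onto the range of $Q$, and the segment from $QVf(x)$ to $QF(x)$ avoids $0$. The map $QF/\|QF\|$ takes values in the unit $k$-sphere of the range of $Q$, and it is equivariant by (3.1). It is homotopic to $f$ followed by a normalized linear isomorphism, so it represents $\alpha$. ∎

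This proves Theorem 3.1(2).

**Remark 3.3.** The proof uses only (2.1), and it applies to any closed subgroup of $G$. It therefore covers Euclidean distances on a submanifold whenever the obstructing subgroup acts by ambient isometries.

The bound also survives small perturbations for stable procedures. Suppose that, for almost every $\omega$, the output $\Phi_\omega$ is continuous in the metric at a metric in case (2), uniformly in $x$. Since $0.34>1/3$, dominated convergence shows that the error exceeds $1/3$ for all nearby metrics, including those without symmetries.

### 3.2 A Universal Procedure

For the converse, we must choose among equivariant representatives in a way that does not depend on the sample. We do so on small compact families of metrics, and then select the first family that fits the data. Selection from a countable list of closed hypotheses is a classical device; compare [5].

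We use Ebin's slice theorem [9, Theorem 7.1] in the following form. Let $g_0$ be a smooth metric on a closed manifold $\mathcal N$, and fix an integer $s>\frac12\dim\mathcal N+3$. There are a set $\mathcal S$ of Sobolev $H^s$ metrics, an $H^s$-neighborhood $\mathcal U$ of $g_0$, and a continuous map $\chi$ from $\mathcal U$ to the $H^{s+1}$ diffeomorphisms, with these properties:

- $\chi(g_0)=\mathrm{id}$, and $g\in\chi(g)^*\mathcal S$ for all $g\in\mathcal U$;
- an $H^{s+1}$ diffeomorphism $\zeta$ with $\zeta^*\mathcal S\cap\mathcal S\ne\emptyset$ is an isometry of $g_0$.

**Lemma 3.4.** *There is a countable list of tuples $(\mathcal N_\ell,\beta_\ell,g_\ell,K_\ell)$ with the following properties. Here $\mathcal N_\ell$ is a closed manifold, $\beta_\ell\in H^k(\mathcal N_\ell;\mathbb Z)$, $g_\ell$ is a smooth metric, and $K_\ell$ is a compact set of $H^s$ metrics $g$ with $\frac14g_\ell\le g\le4g_\ell$.*

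1. *Each $g\in K_\ell$ is assigned a representative $\theta_{\ell,g}$ of $\beta_\ell$, continuously in the uniform norm.*
2. *If $g,g'\in K_\ell$ and $\nu:(\mathcal N_\ell,g)\to(\mathcal N_\ell,g')$ is a distance-preserving bijection with $\nu^*\beta_\ell=\beta_\ell$, then $\theta_{\ell,g'}\circ\nu=R\theta_{\ell,g}$ for some $R\in O(r)$.*
3. *If $\alpha$ has an equivariant representative, then for some $\ell$ and $g\in K_\ell$ there is an isometry $\psi:\mathcal M\to(\mathcal N_\ell,g)$ with $\psi^*\beta_\ell=\alpha$.*

*Proof.* Suppose $\beta\ne0$ has an equivariant representative $\theta_0$ on the smooth manifold $(\mathcal N,g_0)$. Shrink $\mathcal U$ so that every $g\in\mathcal U$ satisfies $\frac14g_0\le g\le4g_0$ and $\chi(g)$ is homotopic to the identity. Put $\theta_g=\theta_0\circ\chi(g)$.

Choose a closed $H^s$-ball about $g_0$ inside $\mathcal U$, and an integer $s'>s+1+\frac12\dim\mathcal N$. For $L\in\mathbb N$, let $K$ consist of the metrics in this ball with $H^{s'}$-norm at most $L$. It is compact in $H^s$ by Rellich's theorem, and (1) holds.

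The members of $K$ are $C^{s+1}$, so a map $\nu$ as in (2) is a $C^{s+1}$ diffeomorphism [3]. The diffeomorphism $\zeta=\chi(g')\circ\nu\circ\chi(g)^{-1}$ pulls one member of $\mathcal S$ back to another. Hence it is an isometry of $g_0$, and it preserves $\beta$. Consequently
$$\theta_{g'}\circ\nu=\theta_0\circ\zeta\circ\chi(g)=\pi(\zeta)\,\theta_g ,$$
which is (2).

There are countably many pairs $(\mathcal N,\beta)$ up to diffeomorphism. For each pair, the space of $H^s$ metrics is separable. Countably many of the chosen balls therefore cover all smooth metrics that admit an equivariant representative. Listing these balls with all $L\in\mathbb N$ gives (3). ∎

**The procedure.** For $m\ge2$, put $h=1/\log m$ and $\varepsilon=3h$. For each $\ell$, enumerate a countable dense set of *candidates* $(g,y_1',\dots,y_m')\in K_\ell\times\mathcal N_\ell^m$. A candidate *fits* the sample if:

- (a) $|\operatorname{dist}_g(y_i',y_j')-\operatorname{dist}(y_i,y_j)|\le h$ for all $i,j$;
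- (b) every point of $(\mathcal N_\ell,g)$ is within $h$ of some $y_i'$;
- (c) $8h$ is below the convexity radius of $g_\ell$, and $c'^*\beta_\ell=\alpha_Y$.

In (c), the map $c':\mathrm{VR}_\varepsilon(Y)\to\mathcal N_\ell$ sends each simplex into the $g_\ell$-convex hull of the corresponding points $y_i'$. By (a), these points have $g_\ell$-diameter at most $8h$.

Take the least $\ell$ that has a fitting candidate, and take its first such candidate. Let $\Phi^m(x)$ be the average of the vectors $\theta_{\ell,g}(y_i')$ with weights
$$\bigl(h+\min_j\operatorname{dist}(x,y_j)-\operatorname{dist}(x,y_i)\bigr)_+ .$$
If nothing fits, put $\Phi^m=0$. The rule is Borel, and its output is continuous in $x$.

*Proof of Theorem 3.1(1).* For a density bounded below, the probability that the sample is not $h/2$-dense is at most $Ch^{-d}e^{-mh^d/C}$. This is summable in $m$. It therefore suffices to prove convergence for an arbitrary sequence of $h/2$-dense samples.

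Let $\ell_*$ be the least index for which there is a pair $(g,\psi)$ as in Lemma 3.4(3), and put $\theta=\theta_{\ell_*,g}\circ\psi$. By Lemma 3.4(2), any other such pair for $\ell_*$ gives the same map up to $O(r)$. Applying this to $(g,\psi\circ\gamma)$ shows that $\theta$ is an equivariant representative.

For large $m$, every candidate sufficiently close to $(g,\psi(y_1),\dots,\psi(y_m))$ fits. Conditions (a) and (b) follow from continuity. Condition (c) holds because $c'$ and $\psi\circ c$ are uniformly $O(h)$-close, and hence homotopic. So the selected index is eventually at most $\ell_*$.

Take any subsequence. Passing to a further one, we may assume that the selected index is a constant $\ell$ and that the selected metrics converge to some $g'\in K_\ell$. By (a), (b) and the Arzelà–Ascoli argument, we may also assume that
$$\max_i\operatorname{dist}_{g'}(y_i',\psi'(y_i))\to0$$
for an isometry $\psi':\mathcal M\to(\mathcal N_\ell,g')$. Then $c'$ is homotopic to $\psi'\circ c$ for large $m$, and (c) gives $c^*(\psi'^*\beta_\ell-\alpha)=0$.

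The homomorphism $c^*$ is injective for large $m$. Indeed, a partition of unity subordinate to the balls of radius $h$ about the $y_i$ gives a map $\mathcal M\to\mathrm{VR}_\varepsilon(Y)$. Its composite with $c$ is $O(h)$-close to the identity, and hence homotopic to it.

Thus $\psi'^*\beta_\ell=\alpha$, which forces $\ell=\ell_*$. Along the subsequence, $\Phi^m$ converges uniformly to $\theta_{\ell_*,g'}\circ\psi'$, which equals $\theta$ up to $O(r)$. This proves the convergence. The statement about $\operatorname{err}$ follows by bounded convergence.

For the second sequence of procedures, run Lemma 3.4 using only maps $\theta_0$ that are homeomorphisms. The limit $\theta_0\circ\chi(g)\circ\psi$ is then a homeomorphism. ∎

## 4 Guarantees for Subsampling and Alignment

### 4.1 Subsamples of Fixed Size

The construction of Section 2.3 scales well because $m$ does not grow with $n$. We show that this does not prevent convergence to a density-independent limit. A related use of symmetry to remove bias from averaged estimates appears in distributed principal component analysis [10].

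**Theorem 4.1 (Convergence of the consensus).** *Let $f$ be a representative, and let $\lambda>0$ be the least eigenvalue of $\int ff^\top d\mu$. Let $\Phi$ be a procedure of fixed size $m$ with $\operatorname{err}(\Phi,f)<\sqrt\lambda/4$. There is an equivariant map $\Theta:\mathcal M\to S^k$, depending only on $\Phi$ and $(\mathcal M,\alpha)$, with the following properties.*

1. *Let $\rho$ be any density bounded above and below, and suppose $\eta_n\to0$ in probability. As $n,B\to\infty$,*
$$\min_{R\in O(r)}\frac1n\sum_j|\widehat\Theta(x_j)-R\Theta(x_j)|^2=O_P\Bigl(\frac1n+\frac1B+\eta_n^2\Bigr).$$
2. *If the outputs of $\Phi$ are continuous in $x$, then $\Theta$ is a representative of $\alpha$.*
3. *If $\mathcal M$ is the round sphere $S^k$, $k\ge2$, and $f=\mathrm{id}$, then $\Theta$ is an orthogonal transformation.*

By Theorem 3.1, the hypothesis holds for $\Phi=\Phi^m$ and every large $m$ whenever $\alpha$ has an equivariant representative. Thus fixed-size subsampling, with a suitable underlying procedure, succeeds whenever any method does.

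*Proof.* **The limit.** Put $\tau=\sqrt\lambda/4$, and choose $V$ as in (3.2). Since $\lambda\le1/r\le1/2$, we have $\tau<0.18$. Define $T,T_0:\mathcal H\to L^2(\mu)$ by
$$Tv=\langle F(\cdot),v\rangle,\qquad T_0v=\langle Vf(\cdot),v\rangle .$$
Then $\|T-T_0\|\le\tau$. The operator $T_0$ has rank $r$, vanishes on $\ker P$, and has least nonzero singular value $4\tau$. Hence
$$\Gamma=T^*T=\int F\otimes F\,d\mu$$
has $r$ eigenvalues at least $9\tau^2$, and all others are at most $\tau^2$. Let $Q$ now denote its top spectral projection of rank $r$. It commutes with $G$ by (3.1).

For $v\in\ker P$ we have $3\tau\|Qv\|\le\|Tv\|\le\tau\|v\|$, so $\|(I-P)Q\|\le1/3$. Thus $P$ maps the range of $Q$ to the range of $P$ with all singular values at least $\sqrt8/3$. These spaces have equal dimension, so the same holds for the adjoint. Consequently $\|QVf(x)\|\ge\sqrt8/3$, and every point of the segment from $QVf(x)$ to $\Psi(x):=QF(x)$ has norm at least $3/4$.

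Identify the range of $Q$ with $\mathbb R^r$, and put $\Theta=\Psi/|\Psi|$. This map is equivariant. Whenever it is continuous, the segments show that it represents $\alpha$. Dominated convergence now gives (2).

In (3), the group $G=SO(r)$ is transitive, so equivariance makes $\Theta$ continuous. It is then a representative, and hence surjective. Its components therefore span an $r$-dimensional rotation-invariant space of functions. For $k\ge2$, spherical harmonics of any degree above one span a space of dimension greater than $r$. So the components are linear, and $\Theta$ is orthogonal.

**The Gram matrices.** Put $w_j=1/(n\rho(x_j))$ and $\xi=n^{-1/2}+B^{-1/2}+\eta_n$. Define
$$K(x,x')=\langle F(x),F(x')\rangle,\qquad\widehat K(x,x')=\frac1B\sum_b\langle\Phi_b(x),\Phi_b(x')\rangle .$$
Let $\kappa(x,x';Y)\in[-1,1]$ be the mean of $\langle\Phi(x),\Phi(x')\rangle$ over the seed. For a weight vector $q$, put
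$$K_q(x,x')=\sum_{i_1,\dots,i_m}q_{i_1}\cdots q_{i_m}\,\kappa(x,x';x_{i_1},\dots,x_{i_m}).$$

We compare $\widehat K$ with $K$ in three steps. Given the data, $\widehat K(x_i,x_j)$ has mean $K_p(x_i,x_j)$ and variance at most $1/B$. Next, $|K_p-K_w|\le C\eta_n$ when $\eta_n\le1$. Finally, in $K_w(x_i,x_j)$, the tuples containing $i$, $j$ or a repeated index have total weight $O(1/n)$. Given $x_i$ and $x_j$, each remaining term has mean $n^{-m}K(x_i,x_j)$, and terms with disjoint indices are independent. Hence $\mathbb E\,(K_w-K)(x_i,x_j)^2=O(1/n)$.

Define $T_n:\mathcal H\to\mathbb R^n$ by $(T_nv)_j=\sqrt{w_j}\langle F(x_j),v\rangle$. The matrices $ZZ^\top$ and $T_nT_n^*$ have entries $\sqrt{p_ip_j}\,\widehat K(x_i,x_j)$ and $\sqrt{w_iw_j}\,K(x_i,x_j)$. The three estimates give, in Hilbert–Schmidt norm,
$$\|ZZ^\top-T_nT_n^*\|=O_P(\xi).$$
Moreover, $\Gamma_n=T_n^*T_n$ is an average of bounded independent operators with mean $\Gamma$. So $\|\Gamma_n-\Gamma\|=O_P(n^{-1/2})$ in the same norm.

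**The singular vectors.** With probability tending to one, each of $\Gamma_n$, $T_nT_n^*$ and $ZZ^\top$ has $r$ eigenvalues above $8\tau^2$ and all others below $2\tau^2$. Let $\varphi$ be a Lipschitz function equal to $0$ below $2\tau^2$ and to $1$ above $8\tau^2$. Lipschitz functions of self-adjoint operators are Lipschitz in Hilbert–Schmidt norm. Applying this to $\varphi(t)$ and to $t\varphi(t)$ gives
$$\|\varphi(\Gamma_n)-Q\|=O_P(n^{-1/2}),\qquad\|ZWW^\top Z^\top-T_n\varphi(\Gamma_n)T_n^*\|=O_P(\xi).$$

Let $\widehat J=ZW$, and let $J$ have rows $\sqrt{w_j}\,\Psi(x_j)$, so that $JJ^\top=T_nQT_n^*$. Then $\|\widehat J\widehat J^\top-JJ^\top\|=O_P(\xi)$. Also $J^\top J\ge8\tau^2I$ with probability tending to one. By [28, Lemma 5.4], any two $n\times r$ matrices satisfy
$$\min_{R\in O(r)}\|\widehat J-JR\|^2\le\frac{\|\widehat J\widehat J^\top-JJ^\top\|^2}{2(\sqrt2-1)\,\lambda_{\min}(J^\top J)} .$$
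The left side is therefore $O_P(\xi^2)$. Every row of $J$ has norm at least $C^{-1}n^{-1/2}$. Normalizing the rows, using $\bigl|a/|a|-b/|b|\bigr|\le2|a-b|/|b|$, proves (1). ∎

### 4.2 Exact Recovery on the Round Sphere

We now verify the hypothesis of Theorem 4.1 for the baseline, in the noise-free version of the setting tested in [21].

**Theorem 4.2 (Exact recovery).** *Let $\mathcal M$ be the unit sphere $S^2$ and $\alpha=\iota$. Fix $\varepsilon\in(0,\pi/2)$, $\sigma>0$, and a baseline of each size. There is $m_0$, independent of the density, such that for every fixed $m\ge m_0$ the consensus satisfies*
$$\min_{R\in O(3)}\frac1n\sum_j|\widehat\Theta(x_j)-Rx_j|^2=O_P\Bigl(\frac1n+\frac1B+\eta_n^2\Bigr)$$
*for every continuous positive density, provided $n,B\to\infty$ and $\eta_n\to0$ in probability.*

The proof shows that a near-minimizer nearly preserves the areas of triangles, and that this forces it to be close to a rotation. We need two lemmas.

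Extend cochains by zero to ordered tuples that are not simplices. For $1$-cochains $b$ and $2$-cochains $a$, put
$$\|b\|^2=m^{-2}\sum_{i,j}b_{ij}^2,\qquad\|a\|^2=m^{-3}\sum_{i,j,l}a_{ijl}^2 .$$
We write $\delta$ for the coboundary.

**Lemma 4.3.** *For $m$ uniform points on $S^2$, the following holds with probability tending to one. The complex $\mathrm{VR}_\varepsilon(Y)$ is simply connected, and every real $2$-coboundary $a$ equals $\delta b$ for some $b$ with $\|b\|\le C\|a\|$, where $C$ depends only on $\varepsilon$.*

*Proof.* Partition $S^2$ into finitely many cells $D_v$ of positive area and diameter at most $\varepsilon/10$. With probability tending to one, each cell contains at least $m/C$ sample points. Let $\mathcal K$ be the fixed complex whose simplices are the sets of cells with union of diameter at most $\varepsilon$.

Both $\mathcal K$ and $\mathrm{VR}_\varepsilon(Y)$ are simply connected. To see this, bisect each edge of a loop, using the cell of its midpoint or a sample point in that cell. The loop is then homotopic to the sequence of cells, or of sample points in them, along a geodesic polygon. A finely triangulated null-homotopy of this polygon in $S^2$ gives a null-homotopy in the complex.

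Write $a=\delta b'$. Choose one sample point $z_v$ in each cell, uniformly and independently. This gives a simplicial map $z:\mathcal K\to\mathrm{VR}_\varepsilon(Y)$. Since $H^1(\mathcal K;\mathbb R)=0$, there is a $0$-cochain $\phi$ on $\mathcal K$ such that $b''=z^*b'-\delta\phi$ satisfies $\sum b''^2\le C\sum(z^*a)^2$.

For a sample point $y\in D_v$, put $\tilde\phi(y)=\phi(v)+b'(z_v,y)$, and let $b=b'-\delta\tilde\phi$. If $y\in D_v$ and $y'\in D_w$ are at distance at most $0.6\varepsilon$, then
$$b(y,y')=b''(v,w)+a(z_v,y,y')+a(z_v,y',z_w).$$
Square, sum over these short edges, and average over $z$. For some choice of $z$, the short edges contribute at most $C\|a\|^2$ to $\|b\|^2$.

For an arbitrary edge $(y,y')$, let $y''$ be a sample point in the cell of its midpoint. Then
$$b(y,y')=b(y,y'')+b(y'',y')-a(y,y'',y'),$$
and both new edges are short. Squaring, averaging over the at least $m/C$ choices of $y''$, and summing completes the proof. ∎

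Identify $S^2$ with $\mathbb{CP}^1$. For a complex $2\times2$ matrix $N$ of rank one, let $\operatorname{in}(N)$ and $\operatorname{out}(N)$ be the points of $S^2$ given by the ranges of $N^*$ and $N$.

**Lemma 4.4 (Rigidity).** *Let $\mathcal R$ be a set of rank-one matrices such that $\operatorname{tr}(N^*N')$ is real for all $N,N'\in\mathcal R$. If $\operatorname{in}(\mathcal R)$ has nonempty interior, then $\operatorname{out}=R\circ\operatorname{in}$ on $\mathcal R$ for some $R\in SO(3)$.*

*Proof.* Identify the matrices with $\mathbb C^4$ through the orthogonal basis
$$e_0=I,\quad e_1=\begin{pmatrix}i&0\\0&-i\end{pmatrix},\quad e_2=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad e_3=\begin{pmatrix}0&i\\i&0\end{pmatrix}.$$
Then $\det\sum z_je_j=\sum z_j^2$. The group $SO(4)$ acts by left and right multiplication by elements of $SU(2)$, which changes $\operatorname{in}$ and $\operatorname{out}$ by rotations.

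By hypothesis, $\mathcal R\subset U\mathbb R^4$ for a unitary matrix $U$. The real and imaginary parts of the symmetric unitary matrix $U^\top U$ commute. Diagonalizing them gives $U=O_1DO_2$, with $O_1\in SO(4)$, $O_2\in O(4)$ and $D$ diagonal unitary. We may thus assume that $\mathcal R$ lies in the real span of vectors $d_je_j$ with $|d_j|=1$.

Up to scale, the rank-one elements of this span form the semialgebraic set
$$\Bigl\{x\in S^3:\sum d_j^2x_j^2=0\Bigr\}.$$
Its image under $\operatorname{in}$ has interior, so its dimension is at least two. If the numbers $d_j^2$ spanned $\mathbb C$ over $\mathbb R$, the vector $(x_j^2)$ would be confined to an affine line, and the dimension would be at most one. So, after multiplying by a common phase, $d_j^2=\pm1$. Both signs must occur.

Up to signed permutations and multiplication by $i$, this leaves $(d_j)=(1,i,1,i)$ and $(d_j)=(1,i,i,i)$. The first span consists of the real matrices, on which $\operatorname{in}$ takes values in a circle; this is excluded. The second consists of the Hermitian matrices, on which $\operatorname{in}=\operatorname{out}$. ∎

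*Proof of Theorem 4.2.* By Theorem 4.1, it suffices to show that $\operatorname{err}(\Phi,\mathrm{id})\to0$ as $m\to\infty$, where $\Phi$ is the baseline. Let $\theta$ be the admissible map it returns, and let $A^0$ be the signed area cocycle of the geodesic triangles on $Y$.

**Areas.** For small $v\in\mathbb R^3$, the map $y\mapsto(y+v)/|y+v|$ has mean $\frac23v+O(|v|^2)$. Its empirical mean converges uniformly in $v$. By Brouwer's theorem, the empirical mean vanishes at some $v=o_P(1)$. Extending this vertex map by geodesic simplices gives an admissible map whose areas differ from $A^0$ uniformly by $o_P(1)$. Hence
$$\|A_\theta\|^2\le\|A^0\|^2+o_P(1).$$

Both cocycles represent $4\pi\alpha_Y$. By Lemma 4.3, $a=A_\theta-A^0$ equals $\delta b$ with $\|b\|\le C\|a\|$. Now
$$\langle A^0,a\rangle=\frac3{m^2}\sum_{i,j}b_{ij}\Bigl(\frac1m\sum_lA^0_{ijl}\Bigr).$$
Given $y_i$ and $y_j$, the terms of the inner sum are bounded and independent. They have mean zero, by reflection in the great circle through $y_i$ and $y_j$. Therefore $|\langle A^0,a\rangle|\le O_P(m^{-1/2})\|a\|$. Since $\|a\|^2+2\langle A^0,a\rangle\le o_P(1)$, both $\|a\|$ and $\|b\|$ tend to zero in probability.

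**Phases.** Choose unit vectors $\psi_i,\psi_i^0\in\mathbb C^2$ representing $\theta(y_i)$ and $y_i$. We use the standard formula for the holonomy of the Hopf bundle [25]. Parallel transport along the geodesic edges gives unit complex numbers $u_{ij}=\bar u_{ji}$ with
$$\psi_i^*\psi_j=|\psi_i^*\psi_j|\,u_{ij},\qquad u_{ij}u_{jl}u_{li}=e^{\sqrt{-1}\,(A_\theta)_{ijl}/2},$$
for the appropriate orientation of $\mathbb{CP}^1$. The same holds for $\psi^0$, $u^0$ and $A^0$.

The cochain $u_{ij}\bar u^0_{ij}e^{-\sqrt{-1}\,b_{ij}/2}$ is therefore a $U(1)$-valued cocycle. The complex is simply connected, so we can make it identically $1$ by changing the phases of the $\psi_i$. The matrices $N_i=\psi_i(\psi_i^0)^*$ then satisfy $\operatorname{in}(N_i)=y_i$, $\operatorname{out}(N_i)=\theta(y_i)$, and
$$|\operatorname{Im}\operatorname{tr}(N_i^*N_j)|\le|b_{ij}|/2\qquad\text{on every edge}.\tag{4.1}$$

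**The limit.** By passing to subsequences, we may work with deterministic samples for which $\|b\|\to0$ and the empirical measures of $Y$ converge to $\mu$. Let $\Pi$ be a weak limit of the empirical measures of the $N_i$, on the compact set of rank-one matrices of unit norm. Then $\operatorname{in}$ pushes $\Pi$ to $\mu$, so it maps the support of $\Pi$ onto $S^2$. By (4.1), the continuous function
$$\bigl(\varepsilon-\operatorname{dist}(\operatorname{in}N,\operatorname{in}N')\bigr)_+\,|\operatorname{Im}\operatorname{tr}(N^*N')|$$
has integral zero against $\Pi\otimes\Pi$. It thus vanishes on pairs of points of the support.

Lemma 4.4 now applies to the part of the support lying over any open disc of diameter less than $\varepsilon$. The resulting rotations agree for overlapping discs, so $\operatorname{out}=R\circ\operatorname{in}$ on the whole support. It follows that
$$\min_{R\in SO(3)}\frac1m\sum_i|\theta(y_i)-Ry_i|^2\to0\quad\text{in probability}.$$

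Finally, the Gaussian kernel is strictly decreasing in the distance, so its integral against $y\,d\mu(y)$ is a fixed positive multiple of $x$. The uniform law of large numbers shows that the extended map converges to the identity, uniformly and up to rotation, in probability. Bounded convergence gives $\operatorname{err}(\Phi,\mathrm{id})\to0$. ∎

## 5 Surfaces and Spheres

We now apply the criterion with $\dim\mathcal M=k$ and $\mathcal M$ oriented. Call $(\mathcal M,\alpha)$ *obstructed* if it falls under Theorem 3.1(2).

We use two elementary facts. First, an equivariant map can be made smooth without changing its degree, by approximating, averaging over the group and normalizing. Second, suppose a finite group $H$ acts effectively, preserving orientation, and a smooth map $f$ is $H$-invariant. Then $|H|$ divides $\deg f$, because a generic regular fiber is a union of free orbits, on each of which the local degree is constant.

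### 5.1 Surfaces

**Theorem 5.1.** *Let $k=2$.*

1. *Every metric on $S^2$ admits an equivariant diffeomorphism to the round sphere.*
2. *On a flat torus or a torus of revolution, every nonzero class is obstructed.*
3. *In each genus $\mathsf g\ge1$, there is a metric for which the fundamental class is obstructed.*

*Proof.* (1) By uniformization, $G$ acts as a compact group of Möbius transformations. Such a group is conjugate into $SO(3)$.

(2) There are coordinates $(s,t)\in S^1\times S^1$ in which translations in $t$ are isometries. An equivariant map has the form $f(s,t)=\pi(t)f(s,0)$. Contracting the loop $f(\cdot,0)$ in $S^2$ deforms $f$ to a map that depends only on $t$. So $\deg f=0$.

(3) The group $\mathbb Z_{2\mathsf g+2}\times\mathbb Z_2$ acts effectively on the compact Riemann surface $y^2=x^{2\mathsf g+2}-1$, by multiplying $x$ and $y$ by roots of unity. Choose an invariant metric. For an equivariant map of degree $\pm1$, the homomorphism $\pi$ takes values in $SO(3)$, and it is injective by the divisibility above. But the finite abelian subgroups of $SO(3)$ are cyclic or isomorphic to $\mathbb Z_2\times\mathbb Z_2$. ∎

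### 5.2 Spheres of Higher Dimension

When the manifold is itself a sphere, one wants the coordinate to be a parameterization. The possibility of recovering one ends in degree three.

**Theorem 5.2 (Dimension threshold).** *Let $\alpha$ be the fundamental class of $S^k$.*

1. *If $k\le3$, one sequence of procedures converges, for every metric on $S^k$ and every density bounded below, to a homeomorphism that does not depend on the density.*
2. *If $k\ge4$, there is a metric on $S^k$ for which no sequence of procedures has error tending to zero relative to any homeomorphism.*
3. *For $k=5$, the sphere*
$$\mathcal W=\{z_0^3+z_1^2+z_2^2+z_3^2=0\}\cap S^7\subset\mathbb C^4,$$
*with its induced metric, is obstructed.*

Part (1) rests on the following lemma. Its substance is the theorem of Dinkelbach and Leeb, proved by Ricci flow, that smooth actions of finite groups on $S^3$ are smoothly conjugate to orthogonal ones [7, Theorem E]. We include the reduction for groups of positive dimension.

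**Lemma 5.3.** *A compact Lie group $G$ acting smoothly and effectively on $S^3$, preserving orientation, preserves a round metric.*

*Proof.* The finite case is the theorem just quoted. Smooth actions of compact connected Lie groups on $S^3$ are conjugate to linear ones [19, 20, 24]. So assume that the identity component $G_0$ is one of the subgroups $SO(4)$, $SO(3)$, $U(2)$, $SU(2)$, $T^2$ or $S^1$ of $SO(4)$.

If $G_0$ is $SO(4)$ or $SO(3)$, a $G$-invariant metric is rotationally symmetric, and hence conformally flat. By Kuiper's theorem [15], $G$ is conjugate to a compact group of Möbius transformations, and so to a subgroup of $SO(4)$.

If $G_0$ is $U(2)$ or $SU(2)$, then $G$ normalizes the left translations of $S^3=SU(2)$. Each element is an automorphism of $SU(2)$ followed by a right translation. Since automorphisms of $SU(2)$ are inner, $G\subset SO(4)$.

In the remaining cases, $G$ normalizes a circle $\mathbb T\subset G_0$. For $G_0=T^2$, take either of the two freely acting circles. Their fibers have opposite linking numbers, so $G$ cannot exchange them.

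The orbit space $S^3/\mathbb T$ is a sphere, a sphere with one or two cone points of distinct orders, or a disc. The normalizer of $\mathbb T$ in $SO(4)$ induces $O(3)$ on it in the first case, and $O(2)$ in the others. By uniformization, an orientation-preserving diffeomorphism of the orbit space conjugates $G/\mathbb T$ into this group. It is isotopic to the identity, so it lifts to a $\mathbb T$-equivariant diffeomorphism of $S^3$ by the isotopy lifting theorem [27].

After conjugating by the lift, each element of $G$ is a linear normalizing map composed with a $\mathbb T$-equivariant diffeomorphism preserving every orbit. The latter has the form $\kappa_\phi(x)=e^{i\phi(x)}\cdot x$, with $\phi$ a smooth invariant real function. This is clear if the action is locally free. Otherwise the action is $(z,w)\mapsto(tz,w)$, and a smooth function of weight one is $z$ times a smooth function of $w$.

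The pullbacks of the standard metric by the maps $\kappa_\phi$ are round. They form an affine space parameterized by $d\phi$, on which $G$ acts affinely. Averaging $d\phi$ over $G$ gives a fixed point. ∎

*Proof of Theorem 5.2.* (1) Equivariant diffeomorphisms are given by arc length for $k=1$, by Theorem 5.1 for $k=2$, and by Lemma 5.3 for $k=3$. Apply the second sequence of procedures in Theorem 3.1.

(2) By Proposition 3.2(2), such a homeomorphism would be equivariant. It would conjugate $G$ to a group of orthogonal maps, so the fixed set of every subgroup would become a great subsphere or be empty. It suffices to find an orientation-preserving smooth action of a compact group for which this is impossible, and to choose an invariant metric.

For $k=4$, use Giffen's counterexample to the generalized Smith conjecture [11]. It is a smooth diffeomorphism of $S^4$ of odd period, whose fixed set is a $2$-sphere with knot group different from $\mathbb Z$.

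For $k\ge5$, take a compact contractible smooth $(k-1)$-manifold $\Delta$ whose boundary is not simply connected [18, 14]. The boundary of $\Delta\times D^2$ is simply connected, so it is diffeomorphic to $S^k$ by the $h$-cobordism theorem. Rotation of $D^2$ gives a circle action on it with fixed set $\partial\Delta$, which is not a sphere.

(3) The manifold $\mathcal W$ is diffeomorphic to $S^5$ [2]. Writing $z=(z_1,z_2,z_3)$, the group $S^1\times SO(3)$ acts isometrically by
$$(t,g)\cdot(z_0,z)=(t^2z_0,\,t^3gz).$$
The stabilizer is finite on the dense set where $z_0\ne0$ and $\operatorname{Re}z$, $\operatorname{Im}z$ are independent. The orbits there have dimension four.

Let $f$ be a smooth equivariant map to the unit sphere of a six-dimensional real representation $E$. We show that $3$ divides $\deg f$. If all orbits in $E$ have dimension at most three, then $df$ has rank at most four everywhere, and $\deg f=0$.

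Otherwise, $S^1$ acts nontrivially, so its fixed subspace has dimension at most four. If $SO(3)$ acted only on that subspace, its orbits would have dimension at most two, and all orbits would have dimension at most three. So $SO(3)$ acts nontrivially on a nonzero weight space of $S^1$. By dimension, $E=\mathbb C^3$, with $t$ acting by $t^w$ for some $w\ne0$.

The cube roots of unity in $S^1$ fix the point $(0,1,i,0)/\sqrt2$ of $\mathcal W$. They therefore fix a unit vector of $E$, which forces $3\mid w$. So $f$ is invariant under this effective action of $\mathbb Z_3$, and $3\mid\deg f$. ∎

## 6 Conclusion

For closed Riemannian manifolds, density-robust spherical coordinates exist exactly when the chosen class has an equivariant representative. When it does, subsampling and alignment with a suitable underlying procedure converge with subsamples of fixed size. On the round sphere, the usual harmonic energy supplies such a procedure. When it does not, no change of energy, weights or alignment can help, as long as the algorithm sees only distances and the class.

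Several limitations remain. Our samples are noise-free. The universal procedure is an exhaustive search with no rate of convergence, and it serves to locate the boundary of what is possible. Theorem 4.2 concerns global near-minimizers, and we do not prove that gradient descent finds them. The guarantees of Section 4 are for the weighted spectral alignment, and do not cover the geodesic refinement of [21]. The obstruction requires exact symmetry, although Remark 3.3 extends it to nearby metrics for stable procedures. We also do not know whether some metric on $S^4$ is obstructed when non-injective coordinates are allowed.

Finally, projective coordinates are proposed in [21] as a next step. The proof of Theorem 5.1(2) uses only that the target is simply connected, so these tori have no equivariant maps to $\mathbb{CP}^N$ representing a nonzero class either. This suggests that a general method should take marked points as additional input, or align subsamples by symmetries of the data as well as of the target.
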